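\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\one}{\mathbf 1}

\title{\textbf{On matching every prior for the sampling variances without a sampling model in Small Area Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fay-Herriot (FH) model needs the sampling variances of the direct estimates, and in small areas these must be estimated from a few observations. The usual remedy combines a Gamma model for the variance estimates with a prior centered at a Generalized Variance Function (GVF). Many priors have been proposed, most recently Global-Local (GL) priors, and they rest on a sampling model that complex surveys violate. We show that, for predicting the small area means, neither the prior nor the sampling model has to be chosen. We construct a closed-form predictor whose mean squared error over $m$ areas is within $(\log m)^{O(1)}/m$ of that of the best Bayesian predictor. The competitor may select its prior, GVF and degrees of freedom, subject to mild bounds, after seeing the true means. The sampling errors may be non-Normal and dependent on the variance estimates. The main requirements are Normal random effects, independent of the sampling, and variance estimates that are unbiased on average. More generally, if the average bias is $b$ and the random effects are at Fisher divergence $J$ from normality, the minimax regret has order $b^2+J$, up to an additive term $(\log m)^{O(1)}/m$. Finally, the same predictor attains the Bayes risk of an unknown sampling design, and it attains the exact minimax constant under the sparse departures from a GVF for which GL priors were designed.
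\end{abstract}

\section{Introduction}\label{sec:intro}

Statistical agencies often publish estimates for areas in which a survey has only a handful of observations. Let $y_i$ be the direct estimate of the mean $\theta_i$ of area $i$. The Fay-Herriot (FH) model \citep{FH} links $m$ such areas through covariates $x_i\in\mathbb R^p$:
\begin{equation}\label{eq:FH}
y_i=\theta_i+e_i,\qquad \theta_i=x_i^\top\beta+u_i,\qquad i=1,\dots,m,
\end{equation}
with independent random effects $u_i\sim N(0,A)$ and sampling errors $e_i\sim N(0,\sigma_i^2)$. If all parameters are known, the best predictor of $\theta_i$ is
\begin{equation}\label{eq:BP}
\theta_i^*=x_i^\top\beta+\frac{A}{A+\sigma_i^2}(y_i-x_i^\top\beta).
\end{equation}
The survey provides only a Direct Variance Estimate (DVE) $D_i$ of $\sigma_i^2$. \citet{RV} and \citet{WF} approximated the extra mean squared error (MSE) caused by substituting $D_i$ in (\ref{eq:BP}), and \citet{Bell} examined the sensitivity of the predictions to this substitution. With bounded sample sizes the extra error does not vanish as $m$ grows.

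The standard response is to smooth the DVEs toward a Generalized Variance Function (GVF) with covariates $z_i\in\mathbb R^q$. One assumes that $D_i$ is independent of $y_i$ given $\sigma_i^2$, and that
\begin{equation}\label{eq:gamma}
D_i\mid\sigma_i^2\sim{\rm Ga}\Big(\frac{\nu_i}2,\frac{\nu_i}{2\sigma_i^2}\Big),\qquad
\sigma_i^2=\lambda_i\exp(z_i^\top\eta),\qquad \lambda_i\sim G,
\end{equation}
where $\nu_i$ denotes the degrees of freedom. The proposals differ mainly in the prior $G$. \citet{YC} took a vague Inverse-Gamma (IG) distribution. \citet{Maples}, \citet{Maiti} and \citet{STK} used informative IG distributions, and \citet{You} used a Log-Normal one. Recently, \citet{WFP} adapted the Global-Local (GL) prior of \citet{Hamura} to this problem. They take $\lambda_i\mid\omega_i\sim{\rm IG}(\alpha\omega_i+1,\alpha\omega_i)$ with a Beta Prime (BP) local parameter $\omega_i$, so that most variances follow the GVF while a few can escape from it. They studied the shape of this prior and its shrinkage factors, and compared it with earlier priors by simulation and by the Deviance Information Criterion.

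Their comparison raises two questions. The first is whether the search for better priors can be ended by one predictor that is as good as all of them, whatever the true variances are. The second is whether this can be done without trusting the Gamma model. That model describes simple random samples from Normal populations. In a complex survey the degrees of freedom are unknown, and \citet{WFP} had to approximate them in their application. In a skewed population $D_i$ and $e_i$ are dependent. In the simulations of \citet{MFW}, the distribution assumed for $D_i$ mattered more than the structure of the model for $\sigma_i^2$.

We answer both questions affirmatively by exchanging the roles of $u_i$ and $e_i$. Suppose that $u_i\sim N(0,A)$ is independent of $(e_i,D_i)$. Conditionally on $(e_i,D_i)$, the random effect is Normal noise whose variance is the same in all areas. The identity of \citet{Stein} then gives, for a smooth function $f$,
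\begin{equation}\label{eq:stein}
\E\{x_i^\top\beta+f(y_i,D_i)-\theta_i\}^2=A+\E\{f(y_i,D_i)^2-2A\,\partial_yf(y_i,D_i)\}.
\end{equation}
The expression inside the last expectation involves neither $\sigma_i^2$ nor the law of $(e_i,D_i)$. It requires only $A$, and estimating $A$ requires only the \emph{average} sampling variance. We minimize an empirical version of (\ref{eq:stein}) over a linear space of polylogarithmic dimension, and we prove that this one space approximates the Bayes rules of all priors simultaneously.

Several ingredients are known. \citet{Masreliez} expressed the posterior mean under a Normal prior and non-Normal noise through the score of the marginal density. Minimizing a criterion like (\ref{eq:stein}) is score matching \citep{Cox,Hyvarinen}, and doing so over a linear family is familiar in signal processing \citep{BL}. In empirical Bayes estimation, Stein's identity is ordinarily applied to sampling errors with known variances \citep{XKB}. The closest theory of that kind is due to \citet{GIKL}. They obtain a nearly parametric regret for a correctly specified nonparametric prior with equal variances, and fast oracle inequalities for misspecified Normal working priors. For misspecified nonparametric priors they give slower bounds based on uniform convergence. With unknown variances, \citet{Ho} obtained a regret of order $(\log m)^{O(1)}/m$, in the spirit of \citet{JZ}, and \citet{ZS} analyzed a method based on the marginal density. These two papers leave the law of the $\theta_i$ free but rely on Normal sampling. We rely on the linking model and leave the sampling law free, so neither setting contains the other. We know of no earlier guarantee against all priors in (\ref{eq:gamma}) that allows an unknown sampling law.

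We make three contributions. First, we prove a finite-sample oracle inequality against the Bayesian predictors built on (\ref{eq:gamma}), tuned in hindsight (Theorem \ref{thm:main}). Second, we identify what does limit prediction, namely the average bias of the DVEs and the non-normality of the random effects, with matching upper and lower bounds (Corollary \ref{cor:FH} and Theorem \ref{thm:lower}). Third, we show that the predictor is asymptotically optimal among \emph{all} predictors in two settings (Theorems \ref{thm:bayes} and \ref{thm:sparse}).

Section \ref{sec:proposed} defines the competitors and the predictor and states the regret bounds. Section \ref{sec:comp} describes the computation, Section \ref{sec:app} gives the two applications, and Section \ref{sec:concl} discusses the limits of the results. All proofs are in the supplementary material.

\section{Proposed predictor}\label{sec:proposed}

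We take the covariates to be bounded and scaled so that $x_i\in[-1,1]^p$ and $z_i\in[-1,1]^q$, and we put $d=p+q+2$. We fix a constant $M\ge2$, which may be arbitrarily large. The predictor has one tuning number $\ell$, which will be of the order of a power of $\log m$. The data of area $i$ are collected in
\[
w_i=\big(y_i,\ \log\max(D_i,e^{-\ell}),\ x_i,\ z_i\big)\in\mathbb R^d .
\]
The floor $e^{-\ell}$ accommodates DVEs equal to zero, and it is applied to the competitors as well. A \emph{rule} is a continuous function $\delta:\mathbb R^d\to\mathbb R$. The losses of a predictor $\tilde\theta$ and of a rule $\delta$ are
\[
L(\tilde\theta)=\frac1m\sum_{i=1}^m(\tilde\theta_i-\theta_i)^2,\qquad
L(\delta)=\frac1m\sum_{i=1}^m\{\delta(w_i)-\theta_i\}^2 .
\]

\subsection{The class of competing Bayesian predictors}\label{subsec:class}

A competitor works with the model (\ref{eq:FH}) and (\ref{eq:gamma}), with $\nu_i=\exp(z_i^\top\zeta)$. If $z_i$ contains an intercept and the rescaled logarithm of some nominal degrees of freedom, this allows multiples and powers of the nominal values. The competitor's parameters need not be the true ones. We require only that
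\begin{equation}\label{eq:adm}
\begin{gathered}
\|\beta\|,\ \|\eta\|,\ \|\zeta\|\le M,\qquad 1/M\le A\le M,\\
G([1/M,e^{\ell}])\ge e^{-\ell},\qquad G([t,et])\le1\quad\text{for all }t>0.
\end{gathered}
\end{equation}
The first condition on $G$ excludes priors that put virtually all their mass on vanishing or enormous variances. The second holds for every probability distribution and for the improper prior $d\lambda/\lambda$. No smoothness is imposed on $G$.

For $w=(y,\log D,x,z)$, write $r=y-x^\top\beta$, $v=\exp(z^\top\eta)$ and $\nu=\exp(z^\top\zeta)$. The posterior mean of $\theta_i$ given the hyperparameters is the rule
\begin{equation}\label{eq:rule}
\delta(w)=x^\top\beta+r\,\frac{\int\gamma_\lambda\,e^{-H(w,\lambda)}\,G(d\lambda)}{\int e^{-H(w,\lambda)}\,G(d\lambda)},\qquad \gamma_\lambda=\frac{A}{A+\lambda v},
\end{equation}
where $e^{-H}$ is proportional to the likelihood of $\lambda$:
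\begin{equation}\label{eq:H}
H(w,\lambda)=-\frac12\log\gamma_\lambda+\frac{\gamma_\lambda r^2}{2A}+\frac\nu2\,\phi\Big(\log\frac{D}{\lambda v}\Big),\qquad \phi(t)=e^t-1-t.
\end{equation}
We also include the plug-in rules
\begin{equation}\label{eq:plug}
\delta(w)=x^\top\beta+\frac{A\,r}{A+\tilde\sigma^2},\qquad \tilde\sigma^2=\frac{\nu D+\alpha v}{\nu+\alpha},\qquad 0\le\alpha\le\infty,
\end{equation}
which range from no smoothing to full replacement of the DVE by the GVF.

Let $\cB$ be the set of all mixtures of the rules (\ref{eq:rule}) and (\ref{eq:plug}) subject to (\ref{eq:adm}). We call $\tilde\theta$ a \emph{$\cB$-predictor} if, for each data set, there is a $\delta\in\cB$ with $\tilde\theta_i=\delta(w_i)$ for all $i$. An empirical Bayes predictor with estimates satisfying (\ref{eq:adm}) is a $\cB$-predictor. So is the hierarchical Bayes predictor under any hyperprior supported on (\ref{eq:adm}), parametric or not, because it mixes (\ref{eq:rule}) over the posterior of the hyperparameters. Table \ref{tab:models} lists examples. For the GL-BP model, $G([1/2,2])$ is at least a constant times $\P(\alpha\omega_i\ge1)$, so every $\alpha\ge1/m$ is allowed for the values of $\ell$ used below.

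\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Model & Prior $G$ & GVF\\
\midrule
\citet{YC} & vague IG, or $d\lambda/\lambda$ & $1$\\
\citet{Maples} & ${\rm IG}(\alpha+1,\alpha)$ & $\exp(z_i^\top\eta)$\\
\citet{STK} & ${\rm IG}(2,1)$ & $e^{\eta_0}/n_i$, or $\exp(z_i^\top\eta)$\\
\citet{You} & Log-Normal & $\exp(\eta_0+\eta_1\log n_i)$\\
GL-BP & ${\rm IG}(\alpha\omega+1,\alpha\omega)$, $\omega\sim{\rm BP}(2,1/2)$ & $\exp(z_i^\top\eta)$\\
\bottomrule
\end{tabular}
\caption{Models that give $\cB$-predictors once their hyperparameters are restricted to (\ref{eq:adm}). Here $n_i$ is the sample size of area $i$.}
\label{tab:models}
\end{table}

Although $\cB$ is infinite-dimensional, its members are uniformly analytic. Consider the box
\[
\cQ=[-3\sqrt\ell,3\sqrt\ell]\times[-\ell,\log\ell]\times[-1,1]^{p+q}.
\]
For $B\ge1$, let $\cR$ be the set of rules whose restriction to $\cQ$ has a holomorphic extension, bounded by $B\sqrt\ell$, to
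\[
\{w+h:\ w\in\cQ,\ h\in\mathbb C^d,\ \|h\|_\infty<1/(B\ell)\}.
\]
Let $\cR^{\rm lin}$ consist of the rules in $\cR$ that are affine in $y$. Proposition \ref{prop:regular} shows that $\cR$ contains all the competitors. In particular, $\cR^{\rm lin}$ contains the plug-in rules (\ref{eq:plug}).

\begin{prop}\label{prop:regular}
There is a constant $B_0$, depending only on $M$ and $d$, such that $\cB\subset\cR$ whenever $B\ge B_0$ and $\ell\ge9$.
\end{prop}
\begin{proof}
See Appendix \ref{app:regular}.
\end{proof}

From now on $B\ge B_0$ is fixed. The letters $c$, $C$, $C_0,C_1,\dots$ denote positive constants that depend only on $M$, $d$ and $B$.

\subsection{Construction from the random effects}\label{subsec:predictor}

Let $t(w)\in[-1,1]^d$ be obtained by moving $w$ to the nearest point of $\cQ$ and rescaling each side of $\cQ$ to $[-1,1]$. With $T_0,T_1,\dots$ the Chebyshev polynomials, let $\psi(w)\in\mathbb R^N$ have the entries
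\begin{equation}\label{eq:psi}
\psi_j(w)=\prod_{k=1}^dT_{j_k}(t_k(w)),\qquad |j|=j_1+\dots+j_d\le K=\lceil\ell^3\rceil .
\end{equation}
Thus $N\le C\ell^{3d}$. Write $\dot\psi=\partial\psi/\partial y$, which we set to zero when $|y|\ge3\sqrt\ell$.

Let $\hat\beta$ and $\hat A$ be any estimators, computed from the same data, with $\|\hat\beta\|\le M$ and $0\le\hat A\le M$. Taking $f=a^\top\psi$ in the empirical version of (\ref{eq:stein}), adding the penalty $N\ell\|a\|^2$ and minimizing over $a$ gives
\begin{equation}\label{eq:pred}
\begin{gathered}
\hat a=\hat A\Big(\sum_{i=1}^m\psi(w_i)\psi(w_i)^\top+N\ell\,I\Big)^{-1}\sum_{i=1}^m\dot\psi(w_i),\\
\hat\theta_i=x_i^\top\hat\beta+\psi(w_i)^\top\hat a,\quad\text{truncated to }[-\sqrt\ell,\sqrt\ell].
\end{gathered}
\end{equation}
This is the proposed predictor. Its linear version $\hat\theta^{\rm lin}$ is defined in the same way, using only the entries of (\ref{eq:psi}) with $j_1\le1$.

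\subsection{Regret of the proposed predictor}\label{subsec:regret}

The regret of a predictor against a class $\mathcal C$ of rules is
\[
\Reg(\tilde\theta,\mathcal C)=\E\Big[L(\tilde\theta)-\inf_{\delta\in\mathcal C}L(\delta)\Big].
\]
The infimum is inside the expectation, so the competitor is chosen with knowledge of the data and of $\theta_1,\dots,\theta_m$. In particular,
\begin{equation}\label{eq:consequence}
\E L(\hat\theta)\le\E L(\tilde\theta)+\Reg(\hat\theta,\cR)\qquad\text{for every $\cB$-predictor }\tilde\theta .
\end{equation}

For the true distribution of the data we keep only the definition $e_i=y_i-\theta_i$. Let $\cF$ be generated by $(e_i,D_i,x_i,z_i)_{i\le m}$. We use the following conditions.
\begin{enumerate}
\item[(A1)] Given $\cF$, the $\theta_i$ are independent and $\E[\exp(\theta_i^2/M)\mid\cF]\le2$.
\item[(A2)] With probability at least $1-1/m$, we have $e_i^2\le\ell$ and $0\le D_i\le\ell$ for all $i$.
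\item[(A3)] Given $\cF$, each $\theta_i$ has a positive, continuously differentiable density $p_i$, and $\rho_i=-p_i'/p_i$ satisfies $|\rho_i(t)|\le M(1+|t|)$.
\item[(A3$'$)] Given $\cF$, each $\theta_i$ has mean $x_i^\top\beta$ and variance $A\in[1/M,M]$. In this case we put $\rho_i(t)=(t-x_i^\top\beta)/A$.
\end{enumerate}
Only (A2) restricts the law of the sampling errors and the DVEs. They may be discrete, dependent on each other and dependent across areas. The misfit of the estimated linking model is measured by
\begin{equation}\label{eq:Delta}
\Delta=\frac1m\sum_{i=1}^m\E\big\{\hat A\rho_i(\theta_i)-(\theta_i-x_i^\top\hat\beta)\big\}^2 .
\end{equation}
If $\theta_i\mid\cF\sim N(x_i^\top\beta,A)$, the term in braces equals $(\hat A/A-1)u_i+x_i^\top(\hat\beta-\beta)$, so $\Delta$ is just a parametric estimation error. Theorem \ref{thm:main} is our main result. It charges for the misfit of the linking model and makes no charge for the misfit of the sampling model.

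\begin{theorem}[Oracle inequality]\label{thm:main}
There are constants $C_0$ and $C$ such that the following holds whenever $m\ge2$, $C_0\log m\le\ell\le m$, and {\rm(A1)} and {\rm(A2)} are satisfied.
\begin{enumerate}
\item[{\rm(i)}] Under {\rm(A3)},
\[
\Reg(\hat\theta,\cB)\le\Reg(\hat\theta,\cR)\le2\Delta+\frac{C\ell^{3d+7}}m .
\]
\item[{\rm(ii)}] Under {\rm(A3$'$)}, the same bound holds for $\Reg(\hat\theta^{\rm lin},\cR^{\rm lin})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\subsubsection{Upper bound under an unknown sampling design}

In the rest of the paper $\hat\beta$ and $\hat A$ are moment estimators of the type used by \citet{PR}. With $\tilde\beta$ the ordinary least squares estimator, they are the projections of
\begin{equation}\label{eq:PR}
\tilde\beta\qquad\text{and}\qquad\tilde A=\frac1m\sum_{i=1}^m\{(y_i-x_i^\top\tilde\beta)^2-D_i\}
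\end{equation}
onto the ball of radius $M$ and onto $[0,M]$, respectively. For $b,J\in[0,1]$, let $\mathcal P(b,J)$ be the set of models of the form (\ref{eq:FH}), without the normality assumptions, that satisfy the following conditions.
\begin{enumerate}
\item[(B1)] The covariates are fixed, $m^{-1}\sum_ix_ix_i^\top\succeq I/M$, $\|\beta\|\le M$ and $1/M\le A\le M$.
\item[(B2)] The pairs $(e_i,D_i)$ are independent across areas and independent of the random effects. Moreover, $\E e_i=0$, $\E\exp\{(|e_i|+\sqrt{D_i})/M\}\le2$, and
\[
\Big|\frac1m\sum_{i=1}^m(\E D_i-\E e_i^2)\Big|\le b .
\]
\item[(B3)] The $u_i$ are i.i.d.\ with mean $0$, variance $A$ and $\E\exp(u_i^2/M)\le2$. Their density is as in (A3), with function $\rho$, and $A\,\E\rho(u_i)^2-1\le J$.
\end{enumerate}
The last quantity is the standardized Fisher divergence from the Normal distribution, and it vanishes exactly for Normal random effects. Each area may have its own law of $(e_i,D_i)$. The independence from $u_i$ holds, for instance, if the unit values are $\theta_i+\varepsilon_{ij}$, the design and the $\varepsilon_{ij}$ do not depend on the random effects, $y_i$ is a weighted mean, and $D_i$ is translation invariant. Clustering and unequal weights within areas are allowed.

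\begin{cor}\label{cor:FH}
Let $\ell=C_1\log^2m$ with $C_1$ large enough. For all large $m$ and every model in $\mathcal P(b,J)$,
\[
\Reg(\hat\theta,\cR)\le C\Big(b^2+J+\frac{(\log m)^{6d+14}}m\Big),\qquad
\Reg(\hat\theta^{\rm lin},\cR^{\rm lin})\le C\Big(b^2+\frac{(\log m)^{6d+14}}m\Big).
\]
The second bound does not require the $u_i$ to have a density.
\end{cor}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

Take $b=J=0$. By (\ref{eq:consequence}), no $\cB$-predictor, including those in Table \ref{tab:models}, can improve on $\hat\theta$ by more than $(\log m)^{O(1)}/m$. This remains true if that predictor's own prior generated the variances, provided that (B2) holds.

\subsubsection{Lower bound}

Theorem \ref{thm:lower} shows that each term in the first bound of Corollary \ref{cor:FH} is needed. The dependence on $b$ and $J$ is optimal up to constants. In particular, if neither the random effects nor the sampling errors have a known shape, no predictor can match all priors. The third term is a price of hindsight. It shows that, for our benchmark, the power of the logarithm has to grow linearly with the number of GVF covariates.

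\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\ell$ be as in Corollary \ref{cor:FH}, and let $M$ exceed a constant that depends only on $d$. For all large $m$ and all $b,J\in[0,1]$,
\[
\inf_{\tilde\theta}\ \sup_{\mathcal P(b,J)}\Reg(\tilde\theta,\cB)\ge c\Big\{b^2+J+\frac1m\Big(\frac{\log m}{\log\log m}\Big)^q\Big\},
\]
where the infimum is over all predictors.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\section{Computation}\label{sec:comp}

Algorithm \ref{alg} summarizes the method. It needs no Markov chain, no degrees of freedom and no nonconvex optimization. Its cost is $O(mN^2+N^3)$ operations, which is $m(\log m)^{O(1)}$ for fixed $d$.

The degree $K$ and the penalty $N\ell$ were chosen to cover all of $\cR$ with a short proof. They are far too large for a survey with a few hundred areas, where one would use a small basis in (\ref{eq:pred}). We have not studied such choices numerically.

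\begin{algorithm}[ht]
\caption{The proposed predictor}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $(y_i,D_i,x_i,z_i)_{i\le m}$, the bound $M$ and the tuning number $\ell$.
\State Compute $\hat\beta$ and $\hat A$ from (\ref{eq:PR}).
\State Evaluate $\psi(w_i)$ and $\dot\psi(w_i)$ from (\ref{eq:psi}) for $i=1,\dots,m$.
\State Solve the linear system for $\hat a$ in (\ref{eq:pred}).
\State \textbf{Output}: $\hat\theta_1,\dots,\hat\theta_m$ from (\ref{eq:pred}).
\end{algorithmic}
\end{algorithm}

\section{Applications}\label{sec:app}

The class $\cR$ is much larger than $\cB$. We use this to compare $\hat\theta$ with arbitrary predictors, first when the Gamma model may fail and then when it holds.

\subsection{Unknown designs and skewed populations}\label{subsec:bayes}

Suppose that the areas are drawn from a common population. A statistician who knew the joint law of the sampling error, the DVE and the covariates would attain the Bayes risk
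\[
R^*=\E\,{\rm Var}(\theta_1\mid y_1,D_1,x_1,z_1).
\]
The proposed predictor attains it in the limit without this knowledge.

\begin{theorem}\label{thm:bayes}
Let $(e_i,D_i,x_i,z_i)$ be i.i.d.\ from a fixed law with $\E x_1e_1=0$, $\E D_1=\E e_1^2$, $\E x_1x_1^\top$ nonsingular and $\E\exp\{(|e_1|+\sqrt{D_1})/M\}\le2$. Let the $u_i$ be i.i.d.\ $N(0,A)$ and independent of $\cF$, with $\|\beta\|\le M$ and $1/M\le A\le M$. Take $\ell$ as in Corollary \ref{cor:FH}. Then $\E L(\tilde\theta)\ge R^*$ for every predictor $\tilde\theta$, and $\E L(\hat\theta)\to R^*$ as $m\to\infty$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:bayes}.
\end{proof}

In a skewed population, $D_i$ is informative about the sign of $e_i$. The model (\ref{eq:gamma}) ignores this information. Corollary \ref{cor:exp} gives a design in which $\hat\theta$ is strictly better than all $\cB$-predictors. Its limiting MSE is also at least 40\% below that of the predictor (\ref{eq:BP}), which uses the \emph{true} sampling variances.

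\begin{cor}\label{cor:exp}
Let $x_i=z_i=1$, $\beta=0$ and $A=1$, with Normal random effects, and let $M$ be large enough. In each area two units $\theta_i+\varepsilon_{ij}-1$ are observed, where the $\varepsilon_{ij}$ are i.i.d.\ standard exponential and independent of the $\theta_i$. Let $y_i$ be their mean and $D_i=(\varepsilon_{i1}-\varepsilon_{i2})^2/4$ the usual DVE. Then
\[
\lim_{m\to\infty}\E L(\hat\theta)=R^*\le\frac15,\qquad \E L(\theta^*)=\frac13,
\]
and every $\cB$-predictor has $\E L(\tilde\theta)\ge R^*+c$ for all $m$.
\end{cor}
\begin{proof}
See Appendix \ref{app:bayes}.
\end{proof}

\subsection{Sparse departures from the GVF}\label{subsec:sparse}

We now turn to the situation that motivates the GL prior of \citet{WFP}. Assume the Normal model (\ref{eq:FH}) and the Gamma model in (\ref{eq:gamma}) with nonrandom $\lambda_i$. The parameters $\beta,A,\eta,\zeta$ are fixed and satisfy (\ref{eq:adm}), and (B1) holds. For simplicity, let the $z_i$ take values in a fixed finite set, each value occurring in at least $m/M$ areas. Let $\Lambda_s$ be the set of vectors $\lambda\in(0,\log^2m]^m$ with at most $s$ entries different from one. The total cost of not knowing the sampling variances is
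\[
\mathcal E(\tilde\theta,\lambda)=m\{\E L(\tilde\theta)-\E L(\theta^*)\}.
\]
For a value $z$ of the covariate, put $v=\exp(z^\top\eta)$, $\nu=\exp(z^\top\zeta)$, $\gamma=A/(A+v)$ and
\[
\kappa(z)=\gamma^2v\,\sup_{t>0}\ t\,\E\big[Z^2\,\one\{t((1-\gamma)Z^2+\chi^2_\nu)\le2\}\big],
\]
where $Z\sim N(0,1)$ is independent of $\chi_\nu^2$. Let $\kappa=\max_z\kappa(z)$, which is positive and finite.

Theorem \ref{thm:sparse} determines the minimax cost exactly. The rate is that of the sparse Normal means problem \citep{DJHS}, but the constant is different, and the least favorable areas have variances inflated by a factor of order $\log(m/s)$. The predictor $\hat\theta$ attains this constant although it is not told $s$, the GVF coefficients or the degrees of freedom.

\begin{theorem}\label{thm:sparse}
Let $\ell=\log^4m$ and $\ell^{3d+7}\le s=o(m)$. As $m\to\infty$,
\[
\sup_{\lambda\in\Lambda_s}\mathcal E(\hat\theta,\lambda)\ \sim\ \inf_{\tilde\theta}\sup_{\lambda\in\Lambda_s}\mathcal E(\tilde\theta,\lambda)\ \sim\ \kappa\,s\log(m/s).
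\]
The infimum is over all predictors, including those that use $\beta,A,\eta,\zeta$ and $s$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:sparse}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For predicting small area means, the Normal linking model already contains enough information to judge any smooth way of using the DVEs. One ridge regression therefore matches the best prior for the sampling variances at a nearly parametric rate, without a model for the sampling errors or the DVEs. What remains important is the average bias of the DVEs and, for nonlinear rules, the shape of the random effects. Our bounds determine both costs up to constants.

The results have limits. The competitors' hyperparameters are restricted by (\ref{eq:adm}), so flat hyperpriors are covered only after truncation. The powers of $\log m$ in the upper and lower bounds do not match. The independence between the random effects and the sampling errors in (B2) is part of the FH model, but it is at best approximate for proportions. Finally, we treat the average MSE of the means, and we make no claim about individual areas, interval estimates, or the $\sigma_i^2$ as targets in their own right.

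\clearpage
\appendix

\section{Supplementary Material}

Appendices \ref{app:regular}--\ref{app:lower} prove the results of Section \ref{sec:proposed}. Appendices \ref{app:bayes} and \ref{app:sparse} prove those of Section \ref{sec:app}.

\section{Proofs}

We rely on three standard facts.
\begin{itemize}
\item[(F1)] On $[-1,1]$ we have $|T_j|\le1$ and $|T_j'|\le j^2$. For $R>1$, let $E_R$ be the closed elliptical region with foci $\pm1$ whose semi-axes sum to $R$. Each of its points is within $R-1$ of $[-1,1]$. If $g$ is holomorphic near $E_R^d$ and bounded there by $V$, then on $[-1,1]^d$ it has an expansion $g(t)=\sum_ja_j\prod_kT_{j_k}(t_k)$ with $|a_j|\le2^dVR^{-|j|}$. This is Theorem 8.1 of \citet{Trefethen}, applied in each variable. Parseval's identity gives $\sum_j|a_j|^2\le2^dV^2$.
\item[(F2)] A polynomial $g$ of degree at most $K$ satisfies $\int_{-1}^1(1-t^2)g'(t)^2dt\le K(K+1)\int_{-1}^1g(t)^2dt$. This follows by expanding $g$ in Legendre polynomials.
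\item[(F3)] Let $Y_i$ be independent positive semidefinite $N\times N$ matrices with $\|Y_i\|\le R$ and $\sum_i\E Y_i=I$. Then $\sum_iY_i\succeq I/2$ with probability at least $1-Ne^{-1/(8R)}$ \citep[Theorem 1.1]{Tropp}.
\end{itemize}
When $\ell\ge C_0\log m$, any quantity of the form $C\ell^Ce^{-c\ell}$ is at most $m^{-4}$, provided that $C_0$ is large enough. We use this a finite number of times, and we also take $C_0$ so large that $\ell\ge9$.

\subsection{Proof of Proposition \ref{prop:regular}}\label{app:regular}

\begin{proof}
Fix $w\in\cQ$, and let $h\in\mathbb C^d$ have $\|h\|_\infty\le\epsilon$, where $\epsilon$ is below a small constant. When $w$ is replaced by $w+h$, each of $r$, $\log v$, $\log\nu$ and $\log D$ changes by $O(\epsilon)$. Here and below the implied constants depend only on $M$ and $d$.

A sum of nonnegative numbers, each multiplied by a complex factor $1+O(\epsilon)$, is itself multiplied by $1+O(\epsilon)$. Hence $\gamma_\lambda$ is multiplied by $1+O(\epsilon)$, uniformly in $\lambda$. The same holds for $A/(A+\tilde\sigma^2)$, uniformly in $\alpha$, and this proves the claim for the plug-in rules (\ref{eq:plug}).

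Now consider (\ref{eq:rule}). The three terms of $H(w,\lambda)$ in (\ref{eq:H}) are nonnegative. The first, defined with the principal logarithm, changes by $O(\epsilon)$. The second changes by $O(\epsilon)(1+\gamma_\lambda r^2)$. For the third, the inequality $e^t\ge2t$ gives
\begin{equation}\label{eq:phi}
e^t\le2\phi(t)+2\qquad\text{and}\qquad\phi(t)\ge|t|-1,\qquad t\in\mathbb R .
\end{equation}
Thus $\phi(t+\upsilon)-\phi(t)=e^t(e^\upsilon-1)-\upsilon=O(\epsilon)\{1+\phi(t)\}$ for complex $\upsilon=O(\epsilon)$. Since $c\le\nu\le C$, we conclude that
\begin{equation}\label{eq:Hpert}
|H(w+h,\lambda)-H(w,\lambda)|\le C_2\epsilon\{1+H(w,\lambda)\}\qquad\text{for all }\lambda>0 .
\end{equation}

Put $\mathcal Z(w)=\int e^{-H(w,\lambda)}G(d\lambda)$. On $\cQ$ we have $r^2\le C\ell$ and $e^{-\ell}\le D\le\ell$, so $H(w,\lambda)\le C\ell$ for $\lambda\in[1/M,e^\ell]$. The two conditions on $G$ in (\ref{eq:adm}), with the second part of (\ref{eq:phi}), therefore give
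\[
\mathcal Z(w)\ge e^{-C_3\ell}\qquad\text{and}\qquad\int e^{-H(w,\lambda)/4}\,G(d\lambda)\le C.
\]
Assume that $C_2\epsilon\le1/2$. Splitting according to whether $H(w,\lambda)\le C_4\ell$ and using (\ref{eq:Hpert}), we get
\[
\int\big|e^{-H(w+h,\lambda)}-e^{-H(w,\lambda)}\big|\,G(d\lambda)
\le\big\{e^{C_2\epsilon(1+C_4\ell)}-1\big\}\mathcal Z(w)+Ce^{-C_4\ell/4}.
\]
Choose $C_4$ so that the last term is at most $\mathcal Z(w)/4$. Then take $\epsilon=1/(B\ell)$ with $B$ so large that the first term is also at most $\mathcal Z(w)/4$.

At $w+h$, the denominator in (\ref{eq:rule}) now has modulus at least $\mathcal Z(w)/2$. Since $|\gamma_\lambda|\le2$, the numerator has modulus at most $3\mathcal Z(w)$. Both are holomorphic by (\ref{eq:Hpert}) and dominated convergence. Hence $\delta$ is holomorphic on the required neighborhood, and $|\delta|\le|x^\top\beta|+6|r|\le B\sqrt\ell$ there if $B$ is large. The neighborhood and the bound do not depend on the hyperparameters, so they are preserved under mixing.
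\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Lemma \ref{lem:approx} shows that the span of $\psi$ approximates all of $\cR$. Lemma \ref{lem:noise} bounds the noise in Stein's identity by the size of the function itself, which is what produces a rate near $1/m$.

\begin{lemma}\label{lem:approx}
For each $\delta\in\cR$ there is an $a\in\mathbb R^N$ with $\|a\|^2\le C\ell$ and $\sup_{\cQ}|\delta-a^\top\psi|\le1/m$. If $\delta\in\cR^{\rm lin}$, only the entries with $j_1\le1$ are needed.
\end{lemma}

\begin{proof}
The sides of $\cQ$ have half-length at most $\ell$. After rescaling $\cQ$ to $[-1,1]^d$, (F1) therefore applies with $R=1+1/(2B\ell^2)$ and $V=B\sqrt\ell$. Let $a$ consist of the coefficients with $|j|\le K$. Then $\|a\|^2\le2^dB^2\ell$, and the approximation error is at most
\[
2^dV\sum_{|j|>K}R^{-|j|}\le2^dVR^{-K/2}(1-R^{-1/2})^{-d}\le C\ell^{2d+1}e^{-c\ell}\le1/m .
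\]
If $\delta$ is affine in $y$, its coefficients with $j_1\ge2$ vanish.
\end{proof}

Write $\E_\cF$ for expectation given $\cF$. Let $\Psi$ be the $m\times N$ matrix with rows $\psi(w_i)^\top$, and put
\[
W=\Psi^\top\Psi+N\ell I,\qquad\overline W=\E_\cF W,\qquad\xi=\sum_{i=1}^m\{\dot\psi(w_i)-\rho_i(\theta_i)\psi(w_i)\}.
\]
In part (ii) these objects are formed from the reduced basis.

\begin{lemma}\label{lem:noise}
In both parts of Theorem \ref{thm:main}, if $\max_ie_i^2\le\ell$, then $\E_\cF[\xi^\top\overline W^{-1}\xi]\le C\ell^7N$.
\end{lemma}

\begin{proof}
Fix $a\in\mathbb R^N$ and condition on $\cF$. Then $a^\top\psi(w_i)=f_i(\theta_i)$, where $f_i$ is Lipschitz and is a polynomial of degree at most $K$ on $[-2\sqrt\ell,2\sqrt\ell]$. By (F1), $|f_i|\le\sqrt N\|a\|$ and $|f_i'|\le K^2\sqrt N\|a\|$ on $\mathbb R$. We have $a^\top\xi=\sum_iU_i$ with independent terms
\[
U_i=f_i'(\theta_i)-\rho_i(\theta_i)f_i(\theta_i).
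\]
We claim that
\begin{equation}\label{eq:U}
|\E_\cF U_i|\le\|a\|/m,\qquad\E_\cF U_i^2\le C\ell^7\,\E_\cF f_i(\theta_i)^2+C\|a\|^2/m .
\end{equation}

Under (A3), $\E_\cF U_i=\int(f_ip_i)'=0$, because $f_ip_i$ and its derivative are integrable. Divide $[-\sqrt\ell,\sqrt\ell]$ into equal intervals $\mathcal I$ of length between $\ell^{-1/2}/2$ and $\ell^{-1/2}$. Let $2\mathcal I$ be the concentric interval of twice the length. By (F2),
\[
\int_{\mathcal I}(f_i')^2\le CK^2\ell\int_{2\mathcal I}f_i^2 .
\]
On $2\mathcal I$ we have $|\rho_i|\le3M\sqrt\ell$, so $\log p_i$ varies there by at most $6M$. The last inequality therefore holds with the weight $p_i$ on both sides and a larger constant. Each point lies in at most three of the intervals $2\mathcal I$. Summing, and using $\rho_i^2\le C\ell$ on $[-\sqrt\ell,\sqrt\ell]$, we obtain
\[
\E_\cF[U_i^2\one\{|\theta_i|\le\sqrt\ell\}]\le C\ell^7\,\E_\cF f_i(\theta_i)^2 .
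\]
By (A1), the event $|\theta_i|>\sqrt\ell$ contributes at most $CK^4Ne^{-c\ell}\|a\|^2\le\|a\|^2/m$. This proves (\ref{eq:U}).

Under (A3$'$), $f_i$ agrees on $[-2\sqrt\ell,2\sqrt\ell]$ with an affine function $g(t)=g_0+g_1(t-x_i^\top\beta)$, where $|g_0|+|g_1|\le C\sqrt N\|a\|$. Replacing $f_i$ by $g$ turns $U_i$ into $g_1-u_i(g_0+g_1u_i)/A$, with $u_i=\theta_i-x_i^\top\beta$. This variable has conditional mean zero, and its second moment is at most $C(g_0^2+Ag_1^2)=C\,\E_\cF g(\theta_i)^2$. The replacement matters only when $|\theta_i|>2\sqrt\ell$. By (A1), it changes the mean by at most $\|a\|/m$ and the two second moments by at most $\|a\|^2/m$. So (\ref{eq:U}) holds again.

By independence and (\ref{eq:U}),
\[
\E_\cF(a^\top\xi)^2\le\sum_i\E_\cF U_i^2+\Big(\sum_i|\E_\cF U_i|\Big)^2\le C\ell^7\,a^\top\overline Wa .
\]
Thus $\E_\cF\xi\xi^\top\preceq C\ell^7\overline W$. Multiplying by $\overline W^{-1}$ and taking the trace proves the lemma.
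\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: exceptional events.} Because of the truncation, $L(\hat\theta)\le2\ell+2m^{-1}\sum_i\theta_i^2$. So (A1) gives $\E_\cF L(\hat\theta)^2\le C\ell^2$. The event in (A2) belongs to $\cF$ and losses are nonnegative, so its complement contributes at most $C\ell/m$ to the regret. From now on we condition on $\cF$ and assume that the event in (A2) holds.

We compare $W$ with $\overline W$ as in the analysis of ridge regression with a random design \citep{HKZ}. Apply (F3) to
\[
Y_i=\overline W^{-1/2}\{\psi(w_i)\psi(w_i)^\top+(N\ell/m)I\}\overline W^{-1/2}.
\]
Since $\|\psi\|^2\le N$ and $\overline W\succeq N\ell I$, we have $\|Y_i\|\le1/\ell+1/m\le2/\ell$. Together with (A1), this shows that the event
\[
\Omega=\{W\succeq\overline W/2\}\cap\{\max_i|\theta_i|\le\sqrt\ell\}
\]
fails with conditional probability at most $Ne^{-\ell/16}+2me^{-\ell/M}\le m^{-2}$. By the Cauchy-Schwarz inequality, its complement contributes at most $C\ell/m$. On $\Omega$, all $w_i$ lie in $\cQ$, and the truncation in (\ref{eq:pred}) does not increase the loss.

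\emph{Step 2: comparison with the regression on the true means.} Define vectors $\tilde u,\varrho\in\mathbb R^m$ by $\tilde u_i=\theta_i-x_i^\top\hat\beta$ and $\varrho_i=\rho_i(\theta_i)$, and let
\[
F(a)=\|\Psi a-\tilde u\|^2+N\ell\|a\|^2 .
\]
On $\Omega$ we have $mL(\hat\theta)\le F(\hat a)$. Completing the square gives
\[
F(\hat a)-\min_aF(a)=(W\hat a-\Psi^\top\tilde u)^\top W^{-1}(W\hat a-\Psi^\top\tilde u),
\]
and by (\ref{eq:pred}),
\[
W\hat a-\Psi^\top\tilde u=\hat A\,\xi+\Psi^\top(\hat A\varrho-\tilde u).
\]
Since $\Psi W^{-1}\Psi^\top\preceq I$, and $W^{-1}\preceq2\overline W^{-1}$ on $\Omega$, it follows that on $\Omega$
\begin{equation}\label{eq:step2}
mL(\hat\theta)\le\min_aF(a)+4M^2\,\xi^\top\overline W^{-1}\xi+2\|\hat A\varrho-\tilde u\|^2 .
\end{equation}
This inequality is deterministic, so the dependence of $\hat\beta$ and $\hat A$ on the data plays no role.

\emph{Step 3: comparison with $\cR$.} Take any $\delta\in\cR$, or $\delta\in\cR^{\rm lin}$ in part (ii). Each coordinate of $x$ is an entry of $\psi$. By Lemma \ref{lem:approx}, there is therefore an $a$ with $\|a\|^2\le C\ell$ such that $a^\top\psi$ is within $1/m$ of $\delta-x^\top\hat\beta$ on $\cQ$. On $\Omega$ we have $|\delta(w_i)-\theta_i|\le C\sqrt\ell$, so
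\[
\min_aF(a)\le mL(\delta)+C\sqrt\ell+CN\ell^2 .
\]
This holds on $\Omega$ for all $\delta$ simultaneously. Insert it in (\ref{eq:step2}), take the infimum over $\delta$, divide by $m$ and take expectations. Lemma \ref{lem:noise} and (\ref{eq:Delta}) bound the regret by $2\Delta+CN\ell^7/m$, and $N\le C\ell^{3d}$. The comparison with $\cB$ follows from Proposition \ref{prop:regular}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:FH}}\label{app:cor}

\begin{proof}
Conditions (A1), (A3) and (A3$'$) hold with a larger constant in place of $M$. Condition (A2) holds because $2m\exp(-\sqrt\ell/M)\le1/m$ when $C_1$ is large. It remains to bound $\Delta$.

Let $P$ be the orthogonal projection onto the column space of the design matrix. Then $\|P(u+e)\|^2$ is a sum of $p$ squares of unit-norm linear combinations of independent centered variables with bounded fourth moments. Hence $\E\|P(u+e)\|^4\le C$. Moreover,
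\[
\|\tilde\beta-\beta\|^2\le\frac Mm\|P(u+e)\|^2,\qquad
\tilde A=\frac1m\sum_i\{(u_i+e_i)^2-D_i\}-\frac1m\|P(u+e)\|^2 .
\]
The average in the formula for $\tilde A$ has mean within $b$ of $A$ and variance at most $C/m$. Projection onto a convex set containing the true value does not increase the error. Therefore
\begin{equation}\label{eq:moments}
\E\|\hat\beta-\beta\|^2\le C/m,\qquad\E(\hat A-A)^2\le C(b^2+1/m).
\end{equation}

The term in braces in (\ref{eq:Delta}) equals
\[
(\hat A-A)\rho(u_i)+\{A\rho(u_i)-u_i\}+x_i^\top(\hat\beta-\beta).
\]
Put $\mu=\E\rho(u_1)^2\le C$ and $V=m^{-1}\sum_i\rho(u_i)^2$. Integration by parts gives $\E u_1\rho(u_1)=1$, so the middle term has second moment $A(A\mu-1)\le MJ$. On the event $V>\mu+1$ we have $V\le(\mu+1)(V-\mu)^2$. Hence
\[
\E[(\hat A-A)^2V]\le(\mu+1)\{\E(\hat A-A)^2+M^2\,{\rm Var}(V)\}\le C(b^2+1/m).
\]
Thus $\Delta\le C(b^2+J+1/m)$. For the linear version we have $\rho(u)=u/A$, and the middle term vanishes. Theorem \ref{thm:main} now gives both bounds.
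\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
It suffices to obtain each of the three terms separately. Take $\beta=0$ and any $x_i$ satisfying (B1). For a function $g$ of the data with values in $\mathbb R^m$, write $\|g\|_*^2=m^{-1}\E\|g\|^2$. If $\bar\theta$ is the conditional mean of $\theta$ given the data, then
\begin{equation}\label{eq:pyth}
\E L(\tilde\theta)=\E L(\bar\theta)+\|\tilde\theta-\bar\theta\|_*^2 .
\end{equation}

\emph{The term $b^2$.} Let $t=b/2$, $D_i=1$ and $z_i=0$. In the first model, $u_i$ and $e_i$ are $N(0,1)$. In the second, $u_i\sim N(0,1+t)$ and $e_i\sim N(0,1-t)$. Both models are in $\mathcal P(b,0)$, and they give the data the same law. Their conditional means are $y/2$ and $(1+t)y/2$, and both are rules (\ref{eq:rule}) with $G$ a point mass. By (\ref{eq:pyth}), the two regrets sum to at least $\frac12\|ty/2\|_*^2=t^2/4$.

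\emph{The term $J$.} Again let $D_i=1$ and $z_i=0$. For $t\le1/2$, let $F_t=\frac12N(0,1-t)+\frac12N(0,1+t)$. In the first model, $u_i\sim N(0,1)$ and $e_i\sim F_t$. In the second, the two laws are exchanged. The data have the same law in both models, and the DVEs are unbiased.

For $F_t$ we have
\[
\rho(u)=u\,\frac{1-t\tanh\{k(u)/2\}}{1-t^2},
\]
where $k(u)$ is the log-likelihood ratio of $N(0,1+t)$ to $N(0,1-t)$. Since $|k(u)|\le Ct(1+u^2)$, we get $|\rho(u)-u|\le Ct^2|u|(1+u^2)$. Hence $\E\rho(u)^2-1=\E\{\rho(u)-u\}^2\le Ct^4$. Also $|\rho(u)|\le2|u|$. So both models belong to $\mathcal P(0,J)$ if $t=cJ^{1/4}$ with $c$ small.

Let $\bar\theta$ be the conditional mean in the first model. It is given by a rule (\ref{eq:rule}): take $A=1$, $\eta=\zeta=0$, and $G$ supported on $\{1-t,1+t\}$ with weights inversely proportional to the Gamma likelihood at $D=1$. In the second model the conditional mean is $y-\bar\theta$, and we use the rule $y/2\in\cB$ as the competitor. By (\ref{eq:pyth}), the two regrets sum to at least
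\[
\|\tilde\theta-\bar\theta\|_*^2+\|\tilde\theta-(y-\bar\theta)\|_*^2-\|\bar\theta-y/2\|_*^2\ \ge\ \|\bar\theta-y/2\|_*^2 .
\]
In the first model,
\[
\E[(\bar\theta_1-y_1/2)y_1^3]=\tfrac12\E[(u_1-e_1)(u_1+e_1)^3]=\tfrac12(\E u_1^4-\E e_1^4)=-\tfrac32t^2 .
\]
Since $\E y_1^6\le C$, the Cauchy-Schwarz inequality gives $\|\bar\theta-y/2\|_*^2\ge ct^4$, which is a constant multiple of $J$.

\emph{The logarithmic term.} Let $n=\lfloor c_1\log m/\log\log m\rfloor$ with $c_1$ small. Spread the $z_i$ as evenly as possible over the $n^q$ points of $\{1/n,\dots,1\}^q$. Let $\eta$ range over $\{0,1/n,\dots,(n-1)/n\}^q$, put $\lambda=m^{1/5}$, and define the square matrices
\[
\Gamma_{z,\eta}=\frac1{1+\lambda\exp(z^\top\eta)},\qquad V_{z,\eta}=\exp(-z^\top\eta).
\]
The matrix $V$ is the $q$-fold Kronecker power of a Vandermonde matrix with nodes $e^{-j/n^2}$, $j=1,\dots,n$. These nodes are at least $1/(en^2)$ apart. By Lagrange interpolation, the inverse of the Vandermonde matrix has entries bounded by $(2en^2)^n$. So the smallest singular value of $V$ is at least $\{n(2en^2)^n\}^{-q}\ge m^{-1/10}$. The entries of $\lambda\Gamma-V$ are bounded by $1/\lambda$. Hence, for large $m$, the smallest singular value of $\Gamma$ is at least $m^{-3/10}/2$.

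For a probability vector $\pi$ on the values of $\eta$, put
\[
\gamma_\pi(z)=\tfrac14+\tfrac12(\Gamma\pi)_z\in[\tfrac14,\tfrac12],\qquad\delta_\pi(w)=\gamma_\pi(z)\,y .
\]
This is a mixture of rules (\ref{eq:rule}) with $A=1$ and $G$ a point mass at $1$ or at $\lambda$, so $\delta_\pi\in\cB$. Let $\pi_0$ be uniform. As the true model take the Normal model (\ref{eq:FH}) with $A=1$ and $D_i=\sigma_i^2=1/\gamma_{\pi_0}(z_i)-1\in[1,3]$. It belongs to $\mathcal P(0,0)$, and its conditional mean is given by $\delta_{\pi_0}$. By (\ref{eq:pyth}),
\[
\Reg(\tilde\theta,\cB)\ge\E\big[L(\delta_{\pi_0})-\inf_\pi L(\delta_\pi)\big].
\]
Given the data, the residuals $\varepsilon_i=\theta_i-\delta_{\pi_0}(w_i)$ are independent centered Normal variables with variances in $[1/2,3/4]$.

Since $2\le{\rm Var}(y_i)\le4$, Chebyshev's inequality shows that, with probability tending to one, $\sum_{i:z_i=z}y_i^2\ge m/n^q$ for every $z$. Every vector within distance $n^{-q}$ of $\pi_0$ whose entries sum to one is a probability vector. So, on this event, the vectors $(\delta_\pi(w_i)-\delta_{\pi_0}(w_i))_{i\le m}$ cover a ball about zero of radius
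\[
\tfrac14\,m^{-3/10}(m/n^q)^{1/2}n^{-q}\ge m^{1/10}
\]
in a subspace of dimension $n^q-1$ that depends only on the data. Let $P$ project onto this subspace. Then
\[
m\big\{L(\delta_{\pi_0})-\inf_\pi L(\delta_\pi)\big\}\ge\|P\varepsilon\|^2\,\one\{\|P\varepsilon\|\le m^{1/10}\}\ge\|P\varepsilon\|^2-m^{-1/5}\|P\varepsilon\|^4 .
\]
The conditional mean of the right side is at least $(n^q-1)/2-3n^{2q}m^{-1/5}$. The left side is nonnegative also off the event. Thus $\Reg(\tilde\theta,\cB)\ge cn^q/m$ for large $m$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:bayes} and Corollary \ref{cor:exp}}\label{app:bayes}

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
The areas are independent, so the conditional mean of $\theta_i$ given all the data is $\bar\theta_i=\E(\theta_i\mid y_i,D_i,x_i,z_i)$. The lower bound follows from (\ref{eq:pyth}).

Conditions (A1)--(A3) hold as in Appendix \ref{app:cor}. The estimators $\hat\beta$ and $\hat A$ are bounded, and they are consistent by the law of large numbers. With the Cauchy-Schwarz inequality, this gives
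\[
\Delta\le2\,\E\Big[(\hat A/A-1)^2\,\frac1m\sum_iu_i^2\Big]+2p\,\E\|\hat\beta-\beta\|^2\to0 .
\]
The map $(y,D,x,z)\mapsto(\tanh y,\,D/(1+D),\,x,\,z)$ is one-to-one with bounded range. Polynomials are dense in $L^2$ of any compactly supported distribution. So, for each $\epsilon>0$, some fixed polynomial $\delta$ in these transformed variables has MSE at most $R^*+\epsilon$. The floor on $D$ changes its values by $O(e^{-\ell})$.

The functions $\tanh t$ and $1/(1+e^{-t})$ are holomorphic and bounded on the strip $|{\rm Im}\,t|\le1$. Hence $\delta\in\cR$ for all large $m$. Theorem \ref{thm:main} gives $\limsup_m\E L(\hat\theta)\le R^*+\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
Here $\E D_i=\E e_i^2=1/2$, so Theorem \ref{thm:bayes} applies and $\E L(\theta^*)=1/3$. We have
\[
e_i=\min(\varepsilon_{i1},\varepsilon_{i2})+\sqrt{D_i}-1 .
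\]
The minimum has mean $1/2$ and variance $1/4$, and it is independent of $D_i$ by the memoryless property. So the predictor $\frac45(y_i-\sqrt{D_i}+\frac12)$ has MSE $1/5$, and $R^*\le1/5$.

On the event $\{y_i<-M,\ D_i>4\}$ we have $e_i>1$, and hence $\bar\theta_i\le y_i-1$. The value of a rule in $\cB$ is an average of $y_i$ and numbers in $[-M,M]$, so it is at least $y_i$ on this event. By (\ref{eq:pyth}), every $\cB$-predictor has MSE at least $R^*+\P(y_1<-M,\ D_1>4)$. This probability is positive and does not depend on $m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}

\begin{proof}
Put $\tau=\log(m/s)$, which tends to infinity, and fix $\epsilon\in(0,1)$. By (\ref{eq:pyth}), $\mathcal E(\tilde\theta,\lambda)=\sum_i\E(\tilde\theta_i-\theta_i^*)^2$. Using the true parameters, define
\[
S(w)=\frac{r^2}{2(A+v)}+\frac{\nu D}{2v}.
\]
In an area with variance $\lambda v$, we have jointly in distribution
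\begin{equation}\label{eq:S}
r^2=(A+\lambda v)Z^2,\qquad2S=\gamma Z^2+\lambda\{(1-\gamma)Z^2+\chi^2_\nu\}.
\end{equation}

\emph{Upper bound.} Conditions (A1)--(A3) hold for large $m$, with a larger constant in place of $M$, uniformly over $\Lambda_s$. Since $\sigma_i^2\le C\log^2m$, the bounds (\ref{eq:moments}) hold with $b=0$ and an extra factor $\log^4m$. The argument in Appendix \ref{app:cor} then gives $m\Delta\le C\log^4m$. By Theorem \ref{thm:main}, every $\delta\in\cR$ satisfies
\begin{equation}\label{eq:transfer}
\mathcal E(\hat\theta,\lambda)\le\mathcal E(\delta,\lambda)+C\ell^{3d+7}\le\mathcal E(\delta,\lambda)+Cs .
\end{equation}
We apply this to the smooth threshold rule
\[
\delta(w)=x^\top\beta+\frac{\gamma\,r}{1+\exp\{S-(1+\epsilon)\tau\}} .
\]
On $\cQ$ we have $S\le C\ell$. As in (\ref{eq:Hpert}), a complex perturbation of size $1/(B\ell)$ changes $S$ by at most $C/B$. We may enlarge $B$, which does not affect $\hat\theta$, so that this is at most one. The denominator then has real part at least one, and $\delta\in\cR$. The floor on $D$ changes $\delta$ by at most $C|r|e^{-\ell}$, which changes $\mathcal E(\delta,\lambda)$ by $o(1)$, so we ignore it.

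If $\lambda_i=1$, then $S\sim{\rm Ga}((\nu+1)/2,1)$. Using $r^2\le CS$ and $\min(1,e^t)\le e^{t/(1+\epsilon)}$, we get
\[
\E\{\delta(w_i)-\theta_i^*\}^2\le Ce^{-\tau}\,\E\big[Se^{S/(1+\epsilon)}\big]\le C_\epsilon\,s/m,
\]
where $C_\epsilon$ may also depend on $\epsilon$. For arbitrary $\lambda_i$, the quantity $(\delta-x^\top\beta)^2$ is at most $\gamma^2r^2$, and it is at most $C_\epsilon$ when $S>(1+2\epsilon)\tau$. By (\ref{eq:S}) and the definition of $\kappa$, with $t=\lambda_i/\{(1+2\epsilon)\tau\}$,
\[
\E\{\delta(w_i)-x_i^\top\beta\}^2\le C_\epsilon+A+(1+2\epsilon)\kappa\tau .
\]
Since $\E(\theta_i^*-x_i^\top\beta)^2\le A$, the triangle inequality gives $\E\{\delta(w_i)-\theta_i^*\}^2\le(1+2\epsilon+o(1))\kappa\tau$, uniformly in $\lambda_i$. Summing over the areas and using (\ref{eq:transfer}), we obtain
\[
\sup_{\lambda\in\Lambda_s}\mathcal E(\hat\theta,\lambda)\le(1+2\epsilon+o(1))\kappa s\tau .
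\]

\emph{Lower bound.} We use the independent-blocks prior from sparse Normal means \citep[Chapter 8]{Johnstone}. Fix $t>0$ and a value $z$ with $\kappa(z)=\kappa$. From the areas with $z_i=z$, form $s$ blocks of size $n=\lfloor m/(Ms)\rfloor$. Independently in each block, choose one area uniformly at random and give it the value $\lambda=t\tau$. All other $\lambda_i$ equal one. For large $m$, this prior is supported on $\Lambda_s$ and $t\tau\ge1$.

In a single area, the likelihood ratio of $\lambda$ to $1$ is
\[
\Big(\frac{A+v}{A+\lambda v}\Big)^{1/2}\lambda^{-\nu/2}\exp\Big\{S-\frac{r^2}{2(A+\lambda v)}-\frac{\nu D}{2\lambda v}\Big\},
\]
which lies between $\lambda^{-(\nu+1)/2}$ and $e^S$. So the posterior probability $\pi_i$ that area $i$ was chosen is at most $\lambda^{(\nu+1)/2}e^{S_i}/n$. This tends to zero uniformly on the event $S_i\le(1-\epsilon)\tau$.

The prior average of $\mathcal E(\tilde\theta,\lambda)$ is minimized by the posterior mean of $\theta^*$. In a chosen area, it differs from $\theta_i^*$ by
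\[
(1-\pi_i)\Big(\gamma-\frac A{A+t\tau v}\Big)r_i .
\]
Keeping only the chosen areas, we find
\[
\inf_{\tilde\theta}\sup_{\lambda\in\Lambda_s}\mathcal E(\tilde\theta,\lambda)\ge s(\gamma^2-o(1))\,\E_{\lambda=t\tau}\big[r^2\one\{S\le(1-\epsilon)\tau\}\big].
\]
By (\ref{eq:S}) and dominated convergence, the right side divided by $s\tau$ tends to
\[
\gamma^2v\,t\,\E\big[Z^2\one\{t((1-\gamma)Z^2+\chi_\nu^2)\le2(1-\epsilon)\}\big].
\]
The supremum of this expression over $t$ is $(1-\epsilon)\kappa$. Letting $\epsilon\to0$ in the two bounds completes the proof.
\end{proof}

\end{document}
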